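# The RC Conditional Gradient Method on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RC method of Yu and Açıkmeşe solves distributed convex problems with private constraint sets at rate $O(1/\sqrt k)$ on undirected graphs. We determine its worst case when links are one-way or are weighted unequally at their two ends. Over all penalty schedules, the best exponent is $\frac12-\frac\theta\pi$, where $\theta$ is the sector angle of the graph Laplacian. On a directed ring with $m$ nodes the rate is $\Theta(k^{-1/m})$. The original schedule keeps a polynomial guarantee if $\theta<\pi/4$. If $\theta>\pi/4$, its objective error can still be of constant size after a number of iterations exponential in the dimension. The upper bounds allow composite constraints and approximate oracles.

## I. Introduction

Let $m$ agents occupy the nodes of a graph $\mathcal G$. Agent $i$ knows a convex function $f_i$ and a compact convex set $X_i\subset\mathbb R^n$, and together the agents must solve

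$$\text{minimize }\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to }\ x_1=\dots=x_m,\quad x_i\in X_i. \tag{1}$$

Conditional gradient methods access $X_i$ only by minimizing linear functions over it. If all agents share one set, they can track the average gradient and imitate the centralized method [2]. Private sets are usually handled by penalizing disagreement [3], [4]. The RC method of Yu and Açıkmeşe [1] treats each edge as a resistor whose conductance grows like $\sqrt k$. With one message and one linear minimization per iteration, it reaches objective and consensus errors $O(1/\sqrt k)$.

A resistor is reciprocal: both ends see the same conductance. The analysis in [1] needs this, because it makes the coupling term a gradient. Communication links often lack this property. For projected subgradient methods, doubly stochastic weights suffice and symmetry is not required [5]. This suggests a question.

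*Does the RC method need its links to be reciprocal?*

It does: any asymmetry of the balanced Laplacian lowers the convergence exponent. Let $\theta$ be the sector angle of that Laplacian, and let $\gamma=\frac12-\frac\theta\pi$. Our results are as follows.

1. With conductances of order $k^\gamma$, both errors of the last iterate are $O(k^{-\gamma})$. This holds for all smooth convex $f_i$ and compact convex $X_i$, with constants independent of $n$.
2. On every graph with $\theta>0$, no schedule achieves a larger exponent. Dimension $O(\log k)$ already suffices for the hard instances, and their linear minimizations have no ties.
3. Conductances of order $k^p$ give uniform convergence if $p<2\gamma$ and do not if $p>2\gamma$. For the schedule of [1], the threshold is $\theta=\pi/4$.

The closest earlier work concerns conditional gradient steps for a fixed monotone operator, as proposed by Hammond [7]. Hough [9] proved asymptotic convergence on compact convex sets. Rates have been proved under further assumptions, such as an interior solution, strongly convex sets, or a polytope [8], [10], [11], and [12] studies how the constant depends on the polytope. Fictitious play shows that monotonicity alone permits slow convergence [13]. These results do not cover the RC method. Its operator changes with $k$ and need not be strongly monotone, and the objective is a vanishing fraction of that operator. Gharesifard and Cortés [6] found a different obstruction on directed graphs, an instability of continuous-time saddle-point dynamics.

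Our upper bound uses the multiplier idea of Zames and Falb [14], applied to optimization algorithms in [15], with a fractional-order multiplier. The angle $\theta$ is the essential phase of the Laplacian studied in [16]. Our lower bound forces a new vertex at each step, as in [17], and saves dimensions by using the geometric frequency grid of the Weierstrass–Mandelbrot function [18].

Sections II and III fix the notation and the algorithm. Section IV states the main results, and Section V treats composite constraints. Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

Norms are Euclidean, $v^*$ is the conjugate transpose, and $\mathrm i=\sqrt{-1}$.

### A. Graph theory

Let $m\ge2$. Let $w_{ij}>0$ if node $i$ receives from node $j\ne i$, and $w_{ij}=0$ otherwise. The Laplacian is defined by $(\bar Lv)_i=\sum_jw_{ij}(v_i-v_j)$. The graph is *balanced* if $\mathbf 1^\top\bar L=0$.

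Suppose $\mathcal G$ is balanced and strongly connected. Then $\bar L$ has kernel $\operatorname{span}\mathbf 1$ and range $\mathbf 1^\perp$. Let $\bar E$ be the incidence matrix with the column of each arc scaled by $\sqrt{w_{ij}/2}$. Then

$$\operatorname{Re}v^*\bar Lv=\|\bar E^\top v\|^2=\tfrac12\sum_{i,j}w_{ij}|v_i-v_j|^2,\qquad v\in\mathbb C^m.$$

Define

$$\theta=\max_{v\in\mathbb C^m\setminus\operatorname{span}\mathbf 1}|\arg v^*\bar Lv|,\qquad \gamma=\frac12-\frac\theta\pi. \tag{2}$$

The maximum is attained, since one may take $v$ to be a unit vector in $\mathbf 1^\perp$. We have $\theta=0$ exactly when $\bar L$ is symmetric. The next lemma is a numerical-range form of the eigenvalue bound in [20].

**Lemma 1.** *If the longest simple directed cycle of $\mathcal G$ has length $\ell$, then $\gamma\ge1/\ell$. Equality holds for a directed ring.*

### B. Convex analysis

A convex function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Such a function satisfies

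$$0\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac\beta2\|x'-x\|^2. \tag{3}$$

For a closed convex set $Y$, we write $N_Y$ for its normal cone and $P_Y$ for the projection onto it. The function $d(x)=\frac12\|x-P_Y(x)\|^2$ is convex and $1$-smooth, with gradient $x-P_Y(x)$.

## III. Algorithm

Put $L=\bar L\otimes I_n$, $E=\bar E\otimes I_n$, $X=\prod_iX_i$ and $f(x)=\sum_if_i(x_i)$.

In the circuit of [1], place a voltage buffer in front of each resistor. Pin $i$ then receives the current $rw_{ij}(x_j-x_i)$ without drawing it from pin $j$. The circuit still obeys $\dot x=-\nabla f(x)-rLx$, but $L$ need not be symmetric. Starting from $x^1\in X$, the discretization in [1] is

$$y^k\in\operatorname*{argmin}_{y\in X}\ \langle\nabla f(x^k)+r^kLx^k,\,y\rangle,\qquad x^{k+1}=x^k+\tfrac{2}{k+1}(y^k-x^k). \tag{RC}$$

**Remark 1.** Balance is only a normalization. Every strongly connected graph has a positive vector $\varpi$ with $\varpi^\top\bar L=0$. Multiplying the linear objective of node $i$ by $\varpi_i$ does not change (RC). Our results therefore apply to the balanced Laplacian $\operatorname{diag}(\varpi)\bar L$ and the objective $\sum_i\varpi_if_i$.

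## IV. Convergence

Apart from the graph, the assumptions are those of [1].

**Assumption 1.** $\mathcal G$ is balanced and strongly connected. Each $f_i$ is convex and $\beta$-smooth. Each $X_i$ is compact and convex, and $\|x-x'\|^2\le\delta$ for all $x,x'\in X$.

**Assumption 2.** There are $x^\star\in X$ and $u^\star$ with $E^\top x^\star=0$ and $-Eu^\star-\nabla f(x^\star)\in N_X(x^\star)$. We write $\rho=\|u^\star\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r^k=r^0(k+1)^p$ with $r^0>0$ and $0<p\le2\gamma$. Suppose $y^k\in X$ solves the linear minimization in (RC) up to an additive error $\epsilon^0r^k/k$, where $\epsilon^0\ge0$. Then for $k\ge2$,*

$$|f(x^k)-f(x^\star)|\le Ck^{-\min\{p,\,2\gamma-p\}},\qquad\|E^\top x^k\|\le Ck^{-\min\{p,\,\gamma\}},$$

*where $C$ depends only on $\bar L,\beta,\delta,\rho,r^0,p,\epsilon^0$. For $p=\gamma$, both errors are $O(k^{-\gamma})$.*

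By Lemma 1, the choice $p=1/m$ gives $O(k^{-1/m})$ on every such graph. The next theorem shows that the exponent $\gamma$ is optimal for each individual asymmetric graph.

**Theorem 2.** *Let $\mathcal G$ be balanced and strongly connected with $\theta>0$, and let $\gamma<\gamma'<\frac12$. There are $c,C>0$, depending only on $\bar L$ and $\gamma'$, with the following property. For every $N\ge2$ and every positive sequence $\{r^k\}$, there are an instance satisfying Assumptions 1 and 2 and a point $x^1\in X$ such that:*

1. *$n\le C\log N$, $\delta\le C$ and $\rho=0$;*
2. *each $X_i$ is a polytope, and each $f_i$ is linear with unit gradient;*
3. *the first $N$ linear minimizations in (RC) have unique solutions, and*

$$\|E^\top x^N\|\ge cN^{-\gamma'},\qquad f(x^N)-f(x^\star)\ge c\min\Big\{1,\ N^{1-2\gamma'}\min_{k\le N}\frac{r^k}{k}\Big\}.$$

*If $\bar L$ is circulant, the statement also holds for $\gamma'=\gamma$, with $n\le CN$.*

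Thus the exponent cannot be improved even if the constant may grow polynomially in $n$.

For $r^k=r^0(k+1)^p$ with $p\le1$, the objective lower bound is at least $c\min\{1,r^0N^{p-2\gamma'}\}$. When $p>2\gamma$ we may choose $\gamma<\gamma'<p/2$, which gives a threshold.

**Corollary 1.** *Let $r^k=r^0(k+1)^p$ with $0<p\le1$. If $p<1-2\theta/\pi$, both errors tend to zero at a polynomial rate independent of $n$. If $p>1-2\theta/\pi$, there is $c>0$ such that, for every large $n$, some instance in $\mathbb R^n$ with uniformly bounded data has $f(x^N)-f(x^\star)\ge c$ at an iteration $N\ge e^{cn}$.*

The loss is a property of (RC), and one extra state per node removes it. Fix $0<\lambda<1/\max_i\bar L_{ii}$ and run dynamic average consensus [19]:

$$z^1=x^1,\qquad z^{k+1}=z^k-\lambda Lz^k+x^{k+1}-x^k. \tag{4}$$

**Corollary 2.** *Let Assumptions 1 and 2 hold. Replace $Lx^k$ in (RC) by $x^k-z^k$, so that node $i$ transmits only $z_i^k$. With $r^k=r^0\sqrt{k+1}$, both errors are $O(1/\sqrt k)$.*

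## V. Composite Local Constraints

As in [1], add constraints $x_i\in Y_i$, where $Y_i$ is closed, convex and easy to project onto. With $Y=\prod_iY_i$, the first step of (RC) becomes

$$y^k\in\operatorname*{argmin}_{y\in X}\ \big\langle\nabla f(x^k)+r^k\big(Lx^k+x^k-P_Y(x^k)\big),\,y\big\rangle. \tag{RC-co}$$

**Assumption 3.** There are $x^\star\in X\cap Y$, $u^\star$ and $v^\star\in N_Y(x^\star)$ with $E^\top x^\star=0$ and $-Eu^\star-v^\star-\nabla f(x^\star)\in N_X(x^\star)$. We write $\rho=\|(u^\star,v^\star)\|$.

**Theorem 3.** *Under Assumptions 1 and 3, Theorem 1 holds for (RC-co), with $\|E^\top x^k\|$ replaced by*

$$\operatorname{res}(x^k)=\big(\|E^\top x^k\|^2+\|x^k-P_Y(x^k)\|^2\big)^{1/2}.$$

## VI. Examples

*Directed rings.* Here $\bar L$ is circulant and $\gamma=1/m$. Theorems 1 and 2 give the following worst cases. The middle column refers to the larger of the two errors.

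| Nodes | Best schedule | Objective error with $r^k=r^0\sqrt{k+1}$ |
|---|---|---|
| $3$ | $\Theta(k^{-1/3})$ | $\Theta(k^{-1/6})$ |
| $4$ | $\Theta(k^{-1/4})$ | $\Omega(1)$, in dimension $O(k)$ |
| $m\ge5$ | $\Theta(k^{-1/m})$ | $\Omega(1)$, in dimension $O(\log k)$ |

*Mismatched two-way links.* On a ring with $m\ge3$ nodes, let each node give weight $1+\varepsilon$ to its successor and $1-\varepsilon$ to its predecessor, where $0<\varepsilon<1$. The eigenvalues of $\bar L$ are $2(1-\cos\xi)-2\mathrm i\varepsilon\sin\xi$ for $\xi\in\frac{2\pi}m\mathbb Z$. Hence $\tan\theta=\varepsilon\cot(\pi/m)$, and the schedule of [1] converges uniformly if and only if $\varepsilon<\tan(\pi/m)$. With $100$ nodes, $\varepsilon=0.032$ is already past the threshold.

## VII. Conclusion

The sector angle of the Laplacian determines both the best exponent of the RC method and how fast its conductances may grow. Two questions remain. For non-circulant graphs, our bounds match in the exponent but not up to a constant factor. Also, the hard instances depend on $N$, so we do not know whether the $\sqrt k$ schedule eventually solves every fixed instance when $\theta\ge\pi/4$.

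## Appendix

*Proof of Lemma 1.* Balanced weights form a circulation, so $\bar L$ is a nonnegative combination of Laplacians of simple directed cycles. The Laplacian of a cycle of length $s$ is normal. Its nonzero eigenvalues $1-e^{2\pi\mathrm ij/s}$, $0<j<s$, have arguments $\pi j/s-\pi/2$. Its numerical range therefore has sector angle exactly $\pi/2-\pi/s$. Sectors of this kind are convex cones, so $\theta\le\pi/2-\pi/\ell$. ∎

### A. Upper bounds

We prove Theorem 3. Theorem 1 is the case $Y=\mathbb R^{mn}$.

Translate so that $x^\star=0$ and $f(0)=0$. Then $d(0)=0$, and both $\|x\|$ and $\|\nabla d(x)\|$ are at most $\sqrt\delta$ on $X$. Put $a=2\gamma$ and $\Lambda_k=k(k+1)/2$, and define

$$\hat x^k=\Lambda_kx^{k+1}=\sum_{s=1}^ksy^s,\qquad\hat f_k=\Lambda_kf(x^{k+1}),\qquad\hat d_k=\Lambda_kd(x^{k+1}).$$

We write $\Delta q_t=q_t-q_{t-1}$, always with $q_0=0$. Summation by parts reads

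$$\sum_{t=1}^Nb_t\Delta q_t=b_Nq_N+\sum_{t<N}(b_t-b_{t+1})q_t. \tag{5}$$

If $b_t$ is nonnegative and nonincreasing, this is at least $b_1\min_{t\le N}q_t$. If also all $q_t\ge0$, it is at least $b_Nq_N$.

For $b>0$, let $A_j(b)$ be the coefficient of $z^j$ in $(1-z)^{-b}$. Then

$$A_0(b)=1,\qquad\frac{A_j(b)}{A_{j-1}(b)}=\frac{j+b-1}j,\qquad\Gamma(b)A_{j-1}(b)=j^{b-1}(1+O(1/j)).$$

For $\tau\in(0,1]$, put $\kappa_j=\tau^jA_j(a)$ and

$$Q_N(\tau)=\sum_{1\le s\le t\le N}\kappa_{t-s}\,\langle L\,sy^s,\ ty^t\rangle.$$

**Lemma 2.** *We have $Q_N(\tau)\ge0$ and $\|E^\top\hat x^N\|^2\le CN^{1-a}\sup_\tau Q_N(\tau)$.*

*Proof.* Let $U(\xi)=\sum_{t\le N}ty^te^{\mathrm it\xi}$. For $\tau<1$,

$$Q_N(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big[(1-\tau e^{\mathrm i\xi})^{-a}\,U^*LU\big]\,d\xi.$$

Let $\psi=\arg(1-\tau e^{\mathrm i\xi})$. Since $\theta=(1-a)\pi/2$, the argument of the bracket is at most $\pi/2-a(\pi/2-|\psi|)$ in absolute value. Its cosine is therefore at least

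$$\sin\big(a(\pi/2-|\psi|)\big)\ge a\cos\psi\ge\frac{a(1-\tau)}{|1-\tau e^{\mathrm i\xi}|}.$$

Also $|U^*LU|\ge\|E^\top U\|^2$. Hence

$$Q_N(\tau)\ge\frac{a(1-\tau)}{2\pi}\int_{-\pi}^\pi\frac{\|E^\top U\|^2}{|1-\tau e^{\mathrm i\xi}|^{1+a}}\,d\xi\ge0, \tag{6}$$

and $Q_N(1)\ge0$ by continuity.

If $a=1$, then $L$ is symmetric and $Q_N(1)\ge\frac12\|E^\top\hat x^N\|^2$, as required. Suppose $a<1$, and put $R=\sup_\tau Q_N(\tau)$. For $0<h\le\pi$, taking $\tau=1-h/4$ in (6) gives

$$\int_{|\xi|\le h}\|E^\top U\|^2\,d\xi\le Ch^aR.$$

Now $\hat x^N=\frac1{2\pi}\int U(\xi)\sum_{t\le N}e^{-\mathrm it\xi}\,d\xi$, and

$$\Big|\sum_{t\le N}e^{-\mathrm it\xi}\Big|\le\min\Big\{N,\frac\pi{|\xi|}\Big\}\le\sum_{j=0}^{\lceil\log_2N\rceil}2^{j+1}\,\mathbb 1\{|\xi|\le\pi2^{-j}\}.$$

Applying Cauchy–Schwarz to each term gives

$$\|E^\top\hat x^N\|\le C\sqrt R\sum_j2^{j(1-a)/2}\le C\sqrt R\,N^{(1-a)/2}.\qquad∎$$

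Next define

$$\mu_k=\frac{\Gamma(3-p)}{2r^0}A_{k-1}(3-p),\qquad\omega_t=\frac1{A_{t-1}(2+a-p)},\qquad H_t=\omega_tA_{t-1}(2+a).$$

The formulas for $A_j$ give

$$\mu_kr^k=\Lambda_k+O(k),\qquad\omega_t\asymp t^{p-a-1},\qquad H_t\asymp t^p,\qquad1\le H_{t+1}/H_t\le1+C/t.$$

Moreover $t\omega_t$ is nonincreasing, because its successive ratios are $(t+1)/(t+1+a-p)$ and $p\le a$.

**Lemma 3.** *For each $\tau\in(0,1]$ there are nonnegative nonincreasing sequences $J_t,J'_t$ with $J_1=J_1'=1$ such that, for all $N$,*

$$\omega_NQ_N(\tau)+\mu_1\sum_{t\le N}J_t\Delta\hat f_t+\sum_{t\le N}J'_tH_t\Delta\hat d_t\le CN^{2+p-a}. \tag{7}$$

*The constant does not depend on $\tau$. For $\tau=1$, both sequences are identically $1$.*

*Proof.* The function $\Psi_k(x)=\langle L\hat x^k,x\rangle+\mu_kf(x)+\Lambda_kd(x)$ is convex and $Ck^2$-smooth. Let $\ell_k$ be its tangent affine function at $x^k$, and put $\sigma_k=-\min_X\ell_k$. Since $\ell_k(0)\le\Psi_k(0)=0$, we have $\sigma_k\ge0$.

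We have $\hat x^k=\Lambda_kx^k+k(y^k-x^k)$ and $\mu_kr^k=\Lambda_k+O(k)$. Thus $\nabla\ell_k$ differs by $O(k)$ from $\mu_k$ times the cost vector in (RC-co). The oracle error multiplied by $\mu_k$ is also $O(k)$. Therefore $\ell_k(y^k)+\sigma_k\le Ck$.

For $t\ge k$, define

$$\begin{aligned}S_{k,t}&=\Lambda_t\Psi_k(x^{t+1})-\Lambda_{t-1}\Psi_k(x^t)+t\sigma_k\\&=\langle L\hat x^k,ty^t\rangle+\mu_k\Delta\hat f_t+\Lambda_k\Delta\hat d_t+t\sigma_k.\end{aligned}$$

Telescoping, the two inequalities in (3), and $\Psi_k(x^k)=\ell_k(x^k)$ give

$$\sum_{t=k}^TS_{k,t}\ge\sum_{t=k}^Tt\big(\ell_k(y^t)+\sigma_k\big)\ge0,\qquad S_{k,k}\le k\big(\ell_k(y^k)+\sigma_k\big)+Ck^2\le Ck^2. \tag{8}$$

The ratios $\kappa_j/\kappa_{j-1}$ are nondecreasing and at most $1$, so $\kappa_j$ is nonincreasing and convex. Hence the sequence $h_0=1$, $h_j=\kappa_{j-1}-\kappa_j$ is nonnegative and nonincreasing. By (5) and (8), $\sum_{t=k}^N\omega_th_{t-k}S_{k,t}\ge0$ for each $k$. Summing over $k$ yields

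$$\sum_{t\le N}\omega_t\Big(S_{t,t}-\sum_{k<t}h_{t-k}S_{k,t}\Big)\le2\sum_{t\le N}\omega_tS_{t,t}\le CN^{2+p-a}. \tag{9}$$

For a sequence $q$, put

$$(Dq)_t=q_t-\sum_{k<t}h_{t-k}q_k=\sum_{s\le t}\kappa_{t-s}\Delta q_s.$$

The left side of (9) equals

$$\sum_{t\le N}\omega_t\Big[\Delta Q_t(\tau)+(D\mu)_t\Delta\hat f_t+(D\Lambda)_t\Delta\hat d_t+t(D\sigma)_t\Big].$$

By (5) and Lemma 2, the first term contributes at least $\omega_NQ_N(\tau)$. The last contributes a nonnegative amount, since $t\omega_t$ is nonincreasing and $\sum_{t\le T}(D\sigma)_t=\sum_{k\le T}\kappa_{T-k}\sigma_k\ge0$.

For the middle terms, let $B$ have the $\operatorname{Beta}(a,b)$ distribution. Expanding $(1-B+\tau B)^{t-1}$ and evaluating the beta integrals gives

$$\sum_{j=0}^{t-1}\tau^jA_j(a)A_{t-1-j}(b)=A_{t-1}(a+b)\ \mathbb E\big[(1-(1-\tau)B)^{t-1}\big].$$

Call this expectation $J_t$ when $b=2-p$, and $J_t'$ when $b=2$. Both sequences have the stated properties. Since $\Delta\mu_s=\mu_1A_{s-1}(2-p)$ and $\Delta\Lambda_s=A_{s-1}(2)$, we obtain $\omega_t(D\mu)_t=\mu_1J_t$ and $\omega_t(D\Lambda)_t=J'_tH_t$. ∎

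*Proof of Theorem 3.* As in [1], convexity and Assumption 3 imply

$$f(x)\ge-\langle u^\star,E^\top x\rangle-\langle v^\star,x-P_Y(x)\rangle\ge-\rho\operatorname{res}(x),\qquad x\in X. \tag{10}$$

Let $q=\min\{p,\gamma\}$, fix $N$, and define

$$\Omega_N=\max_{t\le N}t^q\operatorname{res}(x^{t+1}),\qquad B_t=(1+\Omega_N)t^{2+p-2q},\qquad Z_t=\sum_{s\le t}H_s\Delta\hat d_s.$$

For $t\le N$ we have $t^{2+p-a}\le B_t$, and (10) gives $\hat f_t\ge-\rho B_t$. With $\tau=1$, inequality (7) becomes

$$\mu_1\hat f_t+Z_t\le Ct^{2+p-a}, \tag{11}$$

so $Z_t\le CB_t$. Applying (5) to $\hat d_t=\sum_{s\le t}H_s^{-1}\Delta Z_s$ gives

$$0\le\hat d_t\le C(1+\Omega_N)t^{2-2q}. \tag{12}$$

Applying (5) once more,

$$Z_t\ge-\sum_{s<t}(H_{s+1}-H_s)\hat d_s\ge-CB_t.$$

By (5), both sums in (7) are now at least $-CB_N$ for every $\tau$. Thus $Q_N(\tau)\le CB_N/\omega_N$, and Lemma 2 gives

$$\|E^\top\hat x^N\|^2\le C(1+\Omega_N)N^{4-2q}.$$

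Together with (12), this shows that $N^{2q}\operatorname{res}(x^{N+1})^2\le C(1+\Omega_N)$ for every $N$. Since $\Omega_N$ is nondecreasing, $\Omega_N^2\le C(1+\Omega_N)$. Hence $\Omega_N\le C$, which is the residual bound.

Finally, (11) and the lower bounds on $Z_N$ and $\hat f_N$ give $|\hat f_N|\le CB_N$. So $|f(x^{N+1})|\le CN^{p-2q}$, and $2q-p=\min\{p,2\gamma-p\}$. ∎

*Proof of Corollary 2.* Let $\Pi=\frac1m\mathbf 1\mathbf 1^\top\otimes I_n$. The matrix $I-\lambda\bar L$ is doubly stochastic and primitive, so its powers decay geometrically on $\mathbf 1^\perp$. Since $\|x^{k+1}-x^k\|\le C/k$, recursion (4) gives $\Pi z^k=\Pi x^k$ and $\|z^k-\Pi x^k\|\le C/k$.

The iteration is therefore (RC) for the complete-graph Laplacian $I-\Pi$, with oracle error $Cr^k/k$. The incidence matrices of the two graphs have the same range. Hence Assumption 2 carries over, and the two consensus errors are equivalent. Apply Theorem 1 with $\theta=0$ and $p=\frac12$. ∎

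### B. Lower bounds

We first construct one sequence of vectors, and then copy it onto the nodes. Given $u_1,\dots,u_N\in\mathbb C^{n'}$ and an angle $\vartheta$, put

$$\bar u_k=\frac2{k(k-1)}\sum_{s<k}su_s,\qquad F_k(t)=\operatorname{Re}\big(e^{\mathrm i\vartheta}u_t^*\bar u_k\big).$$

**Lemma 4.** *Let $0<\gamma'<\frac12$, and let $\Theta$ be a finite subset of $[\frac\pi2-\pi\gamma',\frac\pi2)$. There are $c,C>0$ with the following property. For each $N\ge2$, there are vectors $u_1,\dots,u_N$ of norm at most $\sqrt2$ such that, with $M=cN^{-2\gamma'}$, for all $\vartheta\in\Theta$ and $2\le k\le N$:*

- *(a) $F_k(k)\le-M$;*
- *(b) $F_k(t)\ge F_k(k)$ for $t>k$;*
- *(c) $F_k(t)\ge F_k(k)+M(k-t)/k$ for $t<k$;*
- *(d) $\|\bar u_N\|^2\ge M$.*

*One can take $n'\le N$. If $\min\Theta>\frac\pi2-\pi\gamma'$, one can take $n'\le C\log N$.*

*Proof.* **Step 1: a model in $L^2$.** Fix $b\in(0,1)$ with $\phi:=b\pi/2\le\min\Theta$. The sequence $g_j=A_j(b)\asymp(j+1)^{b-1}$ is decreasing. Let $\nu$ be the measure on the circle with density

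$$\frac1\pi\operatorname{Re}\big[e^{\mathrm i(\pi/2-\phi)}(1-e^{\mathrm i\xi})^{-b}\big]=\frac{\sin(b\xi/2)}{\pi\,(2\sin(\xi/2))^b},\qquad0<\xi<2\pi.$$

Identify the circle with $(-\pi,\pi]$. The density lies between $0$ and $C|\xi|^{-b}$, and it is at least $c|\xi|^{-b}$ on $(-1,0)$. The Fourier coefficients $K(j)=\int e^{-\mathrm ij\xi}d\nu$ are

$$K(0)=2\sin\phi,\qquad K(j)=\overline{K(-j)}=e^{\mathrm i(\pi/2-\phi)}g_j\quad(j>0).$$

Hence $R(j)=\operatorname{Re}(e^{\mathrm i\vartheta}K(j))$ satisfies

$$R(j)=-\sin(\vartheta-\phi)\,g_j\quad(j>0),\qquad R(j)\ge cg_{|j|}\quad(j\le0).$$

Fix $\eta\in[0,\frac12]$ and consider $u_t=t^{-\eta}e^{\mathrm it\xi}\in L^2(\nu)$. For fixed $k$, write $a_s=(s/k)^{1-\eta}$ and $h=|t-k|$. Then

$$F_k(t)=\frac{2k^{-2\eta}}{k-1}\Phi(t),\qquad\Phi(t)=(k/t)^\eta G(t),\qquad G(t)=\sum_{s=1}^{k-1}a_sR(t-s).$$

We claim that

$$\begin{aligned}\Phi(k)&\le-c\sin(\vartheta-\phi)\,k^b,\\ \Phi(t)-\Phi(k)&\ge c\sin(\vartheta-\phi)\min\{h,k\}^b&&(t>k),\\ \Phi(t)-\Phi(k)&\ge c\,(k/t)^\eta h^b&&(t<k).\end{aligned} \tag{13}$$

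The first line follows from $a_{k-j}\ge\frac12$ for $j\le k/2$.

For $t>k$ we have $G(t)\le0$, so

$$\Phi(t)-\Phi(k)\ge G(t)-G(k)=\sin(\vartheta-\phi)\sum_{j=1}^{k-1}a_{k-j}(g_j-g_{j+h}).$$

Keep the terms with $j\le\min\{h,k/2\}$. For these, $g_{j+h}\le g_{2j}\le e^{-(1-b)/2}g_j$, which gives the second line.

For $t<k$, the terms $s<t$ contribute

$$-\sin(\vartheta-\phi)\,k^{2\eta-1}\sum_{j=1}^{t-1}(t-j)^{1-\eta}t^{-\eta}g_j$$

to $\Phi(t)$. This expression is nonincreasing in $t$, so it is at least $\Phi(k)$. The other terms contribute at least $c(k/t)^\eta g_h\sum_{s=t}^{k-1}a_s\ge c(k/t)^\eta g_hh/2$. This proves (13).

**Step 2: dimension $N$.** Take $b=1-2\gamma'$ and $\eta=0$. By (13), the model satisfies (b), (c) and $F_k(k)\le0$. It satisfies (d) because $\operatorname{Re}K(j)\ge g_{|j|}\sin\phi$.

To obtain (a), let $\chi=\frac1N\sum_{j=N+1}^{2N}e^{-\mathrm ij\xi}$. Then $\|\chi\|^2\le Cg_N$ and

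$$u_t^*\chi=e^{\mathrm i(\pi/2-\phi)}\tilde g_t,\qquad\tilde g_t=\frac1N\sum_{j=N+1}^{2N}g_{t+j}.$$

The sequence $jg_j$ is increasing, and $g_j-g_{j+1}\le g_j/(j+1)$. So for $t\le N$,

$$g_N/3\le\tilde g_t\le g_N,\qquad0\le\tilde g_t-\tilde g_{t+1}\le g_N/N.$$

For a small constant $\varepsilon>0$, the operator $I-\varepsilon\chi\chi^*/g_N$ is positive semidefinite. Apply its square root to every $u_t$. This lowers $u_t^*u_s$ by $\varepsilon\tilde g_t\tilde g_s/g_N$. It therefore lowers $F_k(t)$ by $\varepsilon_k\tilde g_t$, where $\varepsilon_k$ does not depend on $t$ and $\frac\varepsilon3\cos\vartheta\le\varepsilon_k\le\varepsilon$.

This gives (a) and preserves (b). The losses in (c) and (d) are at most $\varepsilon g_N(k-t)/N$ and $\varepsilon g_N$, so both survive for small $\varepsilon$. The vectors span at most $N$ dimensions.

**Step 3: dimension $O(\log N)$.** Suppose $\min\Theta>\frac\pi2-\pi\gamma'$. Choose $b$ and $\eta\in(0,\frac12]$ with

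$$\phi<\min\Theta,\qquad b\le1-\eta,\qquad1-b+2\eta\le2\gamma'.$$

Then (13) implies (a)–(c). We show that (13) survives when $\nu$ is discretized.

For $0<\epsilon\le\frac12$, form the grid $\pi(1+\epsilon)^{-j}$, $j=0,1,\dots$, stopping at the first point below $\epsilon/N$. Obtain $\xi'$ from $\xi$ by rounding $|\xi|$ up to the grid and keeping the sign. Thus $|\xi'|\ge|\xi|$ and $|\xi'-\xi|\le\epsilon(|\xi|+1/N)$.

Let $\nu'$ be the image of $\nu$ under this map, and regard $u_t$ as an element of $L^2(\nu')$. For fixed $\epsilon$, this space has dimension $O(\log N)$. Property (d) holds because

$$\|\bar u_N\|^2\ge cN^{-2\eta}\,\nu'\{|\xi|\le1/N\}\ge cN^{-2\eta}\,\nu\{|\xi|\le1/(3N)\}\ge cN^{b-1-2\eta}.$$

Let $R'$ and $G'$ be the new values of $R$ and $G$. Define $V$ on $\mathbb Z$ by $V(0)=0$ and $V(\ell)-V(\ell-1)=R'(\ell)-R(\ell)$. A sum of $j$ consecutive exponentials has modulus at most $\min\{j,\pi/|\xi|\}$, at both $\xi$ and $\xi'$. Integrating against $\nu$ gives

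$$|V(\ell)-V(\ell')|\le C_1|\ell-\ell'|^b, \tag{14}$$

with $C_1$ independent of $\epsilon$. The exponential sum defining $V(\ell)$ is also $\ell^2$-Lipschitz. Substituting $x=|\ell\xi|$, we get for $|\ell|\le N$

$$|V(\ell)|\le C|\ell|^b\int_0^\infty\min\Big\{\frac{2\pi}x,\ \epsilon(x+1)\Big\}x^{-b}\,dx=:\varepsilon|\ell|^b. \tag{15}$$

By dominated convergence, $\varepsilon\to0$ as $\epsilon\to0$.

Put $d_s=a_s-a_{s-1}$ for $1\le s<k$, and $d_s=0$ otherwise. Summation by parts gives

$$W(t):=G'(t)-G(t)=\sum_sd_s\big[V(t-s)-V(t-k)\big].$$

Hence $|W(k)|\le\varepsilon k^b$ by (15), and $|W(t)|\le C_1k^b$ by (14). The change in $\Phi(t)-\Phi(k)$ is

$$(k/t)^\eta W(t)-W(k). \tag{16}$$

Fix $P\ge2$. If $t>Pk$, then (16) is at most $(C_1P^{-\eta}+\varepsilon)k^b$ in absolute value.

Now let $t\le Pk$. We have

$$W(t)-W(k)=-a_{k-1}V(t-k)+\sum_\ell(d_{t-\ell}-d_{k-\ell})V(\ell).$$

Since $d_s$ is nonnegative and nonincreasing for $s\ge1$,

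$$\sum_\ell|d_{t-\ell}-d_{k-\ell}|=2\sum_{s=1}^hd_s\le2\min\{1,h/k\}^{1-\eta}\le2\min\{1,h/k\}^b.$$

Only indices $|\ell|\le\max\{t,k\}$ occur, so (15) gives $|W(t)-W(k)|\le3\varepsilon P\min\{h,k\}^b$. Also

$$|(k/t)^\eta-1|\le\max\{1,(k/t)^\eta\}\min\{1,h/k\}.$$

Thus (16) is at most $4\varepsilon P\max\{1,(k/t)^\eta\}\min\{h,k\}^b$ in absolute value.

Choose $P$ large and then $\epsilon$ small, both independently of $N$. All three inequalities in (13) then persist with half their constants. ∎

*Proof of Theorem 2.* **Equalizing the phases.** We seek $\mathbf v_1,\dots,\mathbf v_m\in\mathbb C^2$ such that every number

$$\lambda_i=\sum_j\bar L_{ij}\,\mathbf v_i^*\mathbf v_j$$

is nonzero and has argument in $(\frac\pi2-\pi\gamma',\frac\pi2)$.

Take a maximizer $v$ in (2), conjugated if necessary so that $\lambda_0=v^*\bar Lv/m$ has argument $\theta$. The numbers $\lambda_0-v_i^*(\bar Lv)_i$ sum to zero, so they are the entries of $\bar Lv'$ for some $v'\in\mathbb C^m$. Set

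$$\mathbf v_i=(v_i,\ \varepsilon^{-1}+\varepsilon v_i').$$

Since $\bar L\mathbf 1=0$, we get $\lambda_i=\lambda_0+O(\varepsilon^2)$, which suffices for small $\varepsilon>0$.

If $\bar L$ is circulant, some Fourier vector $v$ is an eigenvector whose eigenvalue has argument $\theta$. Its entries have modulus one, so $\mathbf v_i=(v_i,0)$ gives $\arg\lambda_i=\theta=\frac\pi2-\pi\gamma$ exactly. In either case, apply Lemma 4 with $\Theta=\{\arg\lambda_i\}$.

**The first step.** Append a coordinate equal to $-M/2$ for $u_1$ and to $0$ for $u_2,\dots,u_N$. Let $u_0=\bar u_1$ be the new coordinate vector. Then

$$F_1(0)=\cos\vartheta,\qquad F_1(1)=-\tfrac M2\cos\vartheta,\qquad F_1(t)=0\quad(t\ge2).$$

For $k\ge2$, the value $F_k(1)$ increases, $F_k(0)\ge-M/2$, and the other values do not change. After replacing $M$ by $\frac M2\min_\Theta\cos\vartheta$, properties (a)–(d) hold for all $1\le k\le N$ and $0\le t\le N$.

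**The instance.** Regard complex spaces as real spaces with inner product $\operatorname{Re}u^*u'$. Define

$$\zeta=\min\Big\{1,\ \frac{MN}2\min_i|\lambda_i|\min_{k\le N}\frac{r^k}k\Big\},$$

$$\mathbf a_i^t=(\mathbf v_i\otimes u_t,\ \zeta t/N),\qquad X_i=\operatorname{conv}\{0,\mathbf a_i^0,\dots,\mathbf a_i^N\}.$$

Let $f_i$ be the last coordinate, and start from $x_i^1=\mathbf a_i^0$. The dimension and diameter are as claimed. Since $f\ge0$ on $X$, Assumption 2 holds with $x^\star=0$ and $u^\star=0$.

We show by induction that $y_i^k=\mathbf a_i^k$ is the unique minimizer at step $k$. If this holds at the earlier steps, the first block of $x_i^k$ is $\mathbf v_i\otimes\bar u_k$, and the last coordinate is the same at all nodes. The linear objective of node $i$ then equals $0$ at the origin, and at $\mathbf a_i^t$ it equals

$$\zeta t/N+r^k|\lambda_i|\,F_k(t),\qquad\text{with }\vartheta=\arg\lambda_i.$$

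By construction, $\zeta k/N\le\frac12r^k|\lambda_i|M$. So $\mathbf a_i^k$ is strictly better than the origin by (a), than all later points by (b) and $\zeta>0$, and than all earlier points by (c). This completes the induction.

Finally,

$$\|E^\top x^N\|^2=\|\bar u_N\|^2\sum_i\operatorname{Re}\lambda_i\ge cN^{-2\gamma'},\qquad f(x^N)=m\zeta\,\frac{2N-1}{3N}\ge\frac{m\zeta}2.\qquad∎$$
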